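# On the hardness of cutting a few vertices from a graph

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the problem of finding a minimum cut that separates exactly $k$ of the $n$ vertices of a graph. Feige, Krauthgamer and Nissim gave a randomized PTAS (polynomial time approximation scheme) for $k=O(\log n)$. We show that the exponent of the logarithm cannot be raised, assuming that for every $\eta>0$, 3SAT with $M$ clauses has no randomized algorithm with running time $2^{O(M^{1-\eta})}$.

Under this assumption, for every fixed $\delta>0$, there is no PTAS for $k\le(\log n)^{1+\delta}$, and minimum bisection has no approximation scheme that runs in time $2^{O(n^{1-\delta})}$. Both results follow from an unconditional reduction of size $O(M^{1+\delta})$ from 3SAT to minimum bisection, with a constant gap that depends on $\delta$.

## 1 Introduction

Take an undirected graph on $n$ vertices whose edges have nonnegative costs. A *$(k,n-k)$ cut* splits the vertices into a set of size $k$ and its complement, and it pays for the edges between the two parts. We write $b_k$ for the least cost of such a cut. Finding a cut of cost $b_k$ is the *minimum $(k,n-k)$ cut problem*, and the case $k=n/2$ is *minimum bisection*.

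Feige, Krauthgamer and Nissim [FKN03] showed that random edge contraction, followed by dynamic programming, approximates $b_k$ within ratio $1+\epsilon$ in time $2^{O(k/\epsilon)}n^{O(1)}$ (take $\rho=\epsilon/k$ in their Lemma 4). Hence there is a randomized PTAS for $k=O(\log n)$. We ask whether this range belongs to the problem or only to their algorithm. For example, is there a PTAS for $k=\log^2 n$?

A negative answer needs a quantitative complexity assumption. We use the following one.

**Hypothesis.** *For every $\eta>0$, no randomized algorithm decides 3SAT on formulas with $M$ clauses in time $2^{O(M^{1-\eta})}$.*

This is weaker than the randomized exponential time hypothesis of [IPZ01], which we do not assume. See [BDF+26] for the use of hypotheses of this form in its place.

**Related work.** Computing $b_k$ exactly is W[1]-hard with parameter $k$ [DEF+03]. For all $k$, it can be approximated within ratio $O(\log n)$ [Räc08]. In unit cost graphs, a minimum bisection of cost $b$ can be found in time $2^{O(b)}n^{O(1)}$ [Kum26, AKW26].

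By padding, a gap reduction from 3SAT to minimum bisection gives hardness for small $k$. How small depends on the size of the reduction. Feige's reduction [Fei02] has linear size, but it starts from random formulas. Khot's reduction [Kho06] handles all formulas, but has size $2^{M^{\eta}}$. Recently, OpenAI [Ope26] proved that uniform sparsest cut is NP-hard to approximate within any constant, and Bonnet [Bon26] deduced the same for minimum bisection in cubic graphs.

These last two reductions have polynomial size of unspecified degree. Under the Hypothesis they exclude a PTAS for $k=(\log n)^a$, for some unspecified constant $a$. To reach every $a>1$ in this way, one needs a reduction of almost linear size. Short PCPs such as [Din07] do not supply one by themselves, since the reductions to bisection also need the queries of the verifier to mix well.

**Our results.** We give such a reduction. It is described and analyzed in Sections 2–4.

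**Theorem 1** *For every fixed $\delta>0$ there are a constant $\gamma>0$ and a deterministic polynomial time algorithm with the following behavior. Given a 3CNF formula with $M$ clauses, it outputs an integer $\beta$ and a simple 9-regular graph, with unit costs, on $n=O(M^{1+\delta})$ vertices. If the formula is satisfiable then $b_{n/2}\le\beta$. Otherwise, $b_{n/2}>\beta+\gamma n$.*

The theorem shows that the range and the running time in [FKN03] both have the right exponent.

**Corollary 1** *Assume the Hypothesis. For every $\delta>0$ there is $\epsilon>0$ such that no randomized polynomial time algorithm approximates the minimum $(k,n-k)$ cut problem within ratio $1+\epsilon$ for $k\le(\log n)^{1+\delta}$. This holds even for unit costs and maximum degree 30. Thus, for fixed $a>0$, the problem with $k\le(\log n)^a$ has a randomized PTAS if and only if $a\le1$.*

**Corollary 2** *Assume the Hypothesis. For every $0<\delta<1$ there is $\epsilon>0$ such that no randomized algorithm approximates minimum bisection in 9-regular unit cost graphs within ratio $1+\epsilon$ in time $2^{O(n^{1-\delta})}$. In particular, $b_k$ cannot be approximated within this ratio in time $2^{O(k^{1-\delta})}n^{O(1)}$, nor in time $2^{O(b_k^{1-\delta})}n^{O(1)}$ for unit costs.*

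The Hypothesis is also necessary for Corollary 2. Bisection in a 9-regular graph is expressed by a formula with $O(n)$ clauses, so if the Hypothesis fails then it can be solved exactly in time $2^{O(n^{1-\eta})}$ for some $\eta>0$. Note that our ratio $1+\epsilon$ depends on $\delta$, and is much smaller than the ratios in [Bon26]. The gain is in the size of the reduction. Section 5 treats some related problems.

**Techniques.** We represent each bit of a proof by two vertices, and want a cheap cut to take exactly one of them. The size constraint enforces this only on average. We show that it enforces it almost everywhere, provided that the correct proof satisfies short parity checks whose positions are nearly pairwise independent. The link between mixing queries and bisection comes from [Fei02, Kho06].

The main task is to build an almost linear proof with such checks. We use the functions on $\mathbb F^m$, for a fixed field $\mathbb F$, that have low degree along $O(m)$ pseudorandom directions. These form a partially lifted Reed–Solomon code (cf. [GKS13]). The closest earlier construction is in [Ope26]. It also tests lines in a short list of directions and has parity queries with mixing pairs, but it encodes by matrix minors and has polynomial length.

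We have two new ingredients. First, a weighted count of dimensions, in the spirit of Fröberg's inequality [Frö85], shows that the whole code has almost linear dimension. Second, the code contains a function whose translates are orthonormal. This lets us certify, without leaving the code, that a codeword vanishes on a given set.

The other tools are adapted from known work: random quasi-cyclic codes [BM06], the low degree test of [RS96], zero testing and partial sums [BS08, LFKN92], tensor powers [BKK+16], cyclic shifts as in de Bruijn routing [PS94], and the Hadamard encoding [ALM+98]. We do not use the PCP theorem.

## 2 The code

Fix an integer $r\ge4$, to be chosen in terms of $\delta$, and put $\rho=r+2$ and $R=r+6$. Let $q=2^s$ be a constant that is sufficiently large in terms of $r$. Let $\mathbb F$ be the field with $q$ elements, and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ its trace. Set
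$$\lambda=\frac1{100q^2},\qquad \zeta=q^{-5},\qquad j=\Big\lfloor\frac q{64R}\Big\rfloor,\qquad J=4jR\le\frac q{16}.$$

The only parameter that grows is $m$. Let $Y=\mathbb F^m$ and $Z=Y^R$. A point of $Z$ consists of $R$ *blocks*, each with *positions* $0,\dots,m-1$. The map $\sigma$ moves position $a$ to position $a+1 \bmod m$ in all blocks. Every object in this section can be computed in time polynomial in $|Y|$.

A function $f$ has *degree at most $d$ along $\ell$* if, for every $z$, the map $t\mapsto f(z+t\ell)$ is a polynomial of degree at most $d$. Recall that for $d\le q-2$ and $g:\mathbb F\to\mathbb F$,
$$\deg g\le d\iff \sum_{t\in\mathbb F}t^ig(t)=0\ \text{ for all }0\le i\le q-2-d. \tag{1}$$

The *bias* of a multiset $D\subseteq Z$ is $\max_{\xi\ne0}|\mathbf E_{\ell\in D}(-1)^{\mathrm{Tr}\langle\xi,\ell\rangle}|$. Write $\|f\|^2=\mathbf Ef^2$. If $D$ has bias at most $\lambda$, then expanding in characters gives, for every real $f$ and every $t\neq0$,
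$$\big\|\mathbf E_{\ell\in D}f(\cdot+t\ell)-\mathbf Ef\big\|\le\lambda\|f\|. \tag{2}$$

**Lemma 3** *There is a $\sigma$-invariant multiset $D\subseteq Z$ of size $q^5m$ and bias at most $\lambda$.*

**Proof:** Choose $c=q^5$ independent random vectors of $Z$, and let $D$ consist of the $m$ shifts of each. Fix $\xi\ne0$. For a random $v$, the word $(\langle\xi,\sigma^av\rangle)_{0\le a<m}$ is uniform in a cyclic code $L_\xi\subseteq\mathbb F^m$ of some dimension $d\ge1$. Any $d$ cyclically consecutive coordinates of this word are independent and uniform.

Hence $\mathbf E_{\ell\in D}(-1)^{\mathrm{Tr}\langle\xi,\ell\rangle}$ is the mean of $m$ variables, each an average of $cd$ independent random signs. By convexity, its moment generating function is at most that of one such average. So it exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2cd/2}$.

There are at most $q^d$ cyclic codes of dimension $d$, since each is determined by a monic check polynomial of degree $d$. Taking $v$ to be a unit vector shows that every block of $\xi$ lies in $L_\xi$. Thus at most $q^{(R+1)d}$ vectors $\xi$ have $\dim L_\xi=d$. The probability of failure is at most $2\sum_{d\ge1}(q^{R+1}e^{-\lambda^2c/2})^d<1$. We find $D$ by trying all $|Z|^c$ choices. $\square$

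Fix this $D$. Let $C_d$ be the space of functions $Y\to\mathbb F$ that have degree at most $d$ along every block of every $\ell\in D$. It contains the constants, it is closed under translations, and $C_d\cdot C_{d'}\subseteq C_{d+d'}$. Our code is $C=C_j$. We view tensor products as spaces of functions of several blocks. In particular, every function in $C_{4j}^{\otimes R}$ has degree at most $J$ along every $\ell\in D$.

**Lemma 4** $\dim C\ge|Y|^{1-1/R}$.

**Proof:** Represent each function on $Y$ by a polynomial with individual degrees below $q$. By (1), $C$ is the common kernel of at most $Rq^6m$ operators of the form
$$Tf(y)=\sum_t t^if(y+t\ell),\qquad 0\le i\le q-2-j.$$
If $f$ has total degree $d$, then the coefficient of $t^e$ in $f(y+t\ell)$ has total degree at most $d-e$. Also, $\sum_tt^{i+e}=0$ for $e\le j$. So $T$ lowers the total degree by at least $j+1$.

For a space $V$ of functions, let $V_d$ be its subspace of total degree at most $d$. Put $\theta=1-q^{-1+1/(2R)}$ and
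$$\mathrm{wt}(V)=(1-\theta)\sum_{d\ge0}\theta^d\dim V_d\ \le\ \dim V .$$
The space of all functions has weight $((1-\theta^q)/(1-\theta))^m$.

Suppose that $V$ is closed under translations. Then $T$ maps $V_d$ into $V_{d-j-1}$, so $V'=V\cap\ker T$ satisfies $\dim V'_d\ge\dim V_d-\dim V_{d-j-1}$. Therefore $\mathrm{wt}(V')\ge(1-\theta^{j+1})\,\mathrm{wt}(V)$. Since $V'$ is again closed under translations, we can impose the operators one at a time, and get
$$\dim C\ge\Big[(1-\theta^{j+1})^{Rq^6}\cdot\frac{1-\theta^q}{1-\theta}\Big]^m.$$
We have $\theta^q\le\theta^{j+1}\le\exp(-q^{1/(2R)}/(64R))$. For large $q$ the bracket is thus at least $q^{1-1/(2R)}/4\ge q^{1-1/R}$. $\square$

The next lemma provides the orthonormal translates. Here the characteristic 2 is essential.

**Lemma 5** *There are a function $\kappa\in C^{\otimes4}$ and an additive subgroup $X=X_0\oplus\dots\oplus X_{m-1}$ of $Y^4$ with the following properties. The group $X_a$ is supported on position $a$ of the four blocks, $|X|\ge|Y|$, and for all $y'\in Y^4$ and $x',x''\in X$,*
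$$\sum_{x\in X}\kappa(y'+x+x')\,\kappa(y'+x+x'')=\begin{cases}1&x'=x'',\\0&x'\ne x''.\end{cases}$$

**Proof:** Use a basis of $\mathbb F$ over $\mathbb F_2$ in every position to identify $Y$ with $\mathbb F_2^{sm}$. Each function on $Y$ is then a multilinear polynomial over $\mathbb F$ in $sm$ Boolean variables. There are at most $2^{0.82sm}$ monomials of degree below $sm/4$, whereas $\dim C\ge2^{0.9sm}$ by Lemma 4. So some $f\in C$ has degree at least $sm/4$ in this representation.

Pick a monomial of $f$ of top degree, and scale $f$ so that its coefficient is 1. Let $X'$ be the $\mathbb F_2$-span of the basis vectors that correspond to the variables of this monomial. Every other monomial of $f$ misses one of these variables, and so sums to zero over each coset of $X'$. Hence $f$ sums to 1 over each coset.

Take $\kappa=f^{\otimes4}$ and $X=(X')^4$. If $x'=x''$, the sum in the lemma is $(\sum_x\kappa(y'+x))^2=1$. Otherwise, the terms for $x$ and $x+x'+x''$ cancel. $\square$

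We also need the code to have large distance and to be testable.

**Lemma 6** *If a nonzero $f:Z\to\mathbb F$ has degree at most $q/4$ along at least $7/8$ of the directions in $D$, then it is nonzero on at least half of $Z$.*

**Proof:** Let $\mu$ be the density of the support. Start at a random point $z$ of the support and move to $z+t\ell$, for random $\ell\in D$ and $t\ne0$. By counting roots, we stay in the support with probability at least $\frac78\cdot\frac23=\frac7{12}$. By (2), this probability is at most $\mu+\lambda$. $\square$

For $F:Z\to\mathbb F^W$, call a line $z+\mathbb F\ell$ *bad* if some coordinate of $F$ has degree greater than $J$ on it.

**Lemma 7** *Suppose that for random $z\in Z$ and $\ell\in D$, the line $z+\mathbb F\ell$ is bad for $F$ with probability at most $\zeta^2$. Then $F$ can be changed on at most a $4\zeta$ fraction of $Z$ so that all but a $\zeta$ fraction of the directions in $D$ have no bad lines.*

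**Proof:** Let $B_\ell$ be the union of the bad lines in direction $\ell$. Keep only the directions for which $B_\ell$ has density at most $\zeta$. They form a multiset $D'$ that omits at most a $\zeta$ fraction of $D$, so its bias is at most $2\lambda$. Below, $\ell$ and $\ell'$ range over $D'$.

Let $\mu\le\zeta\le\lambda^2$ be the largest density of a set $B_\ell$. We show how to halve $\mu$ by changing $F$ on at most a $2\mu$ fraction of the points. Repeating this step proves the lemma.

Put $F_\ell(z)=\sum_{t\ne0}F(z+t\ell)$. By (1), $F_\ell(z)=F(z)$ when $z\notin B_\ell$. Let $F'(z)$ be a most frequent value of $F_\ell(z)$. If $F'(z)\ne F(z)$ then $z\in B_\ell$ for at least half of the directions. So $F'$ differs from $F$ on at most a $2\mu$ fraction of $Z$.

Define
$$g_\ell(z)=\sum_{t\ne0}\Pr_{\ell'}[z+t\ell'\in B_\ell],\qquad g=\mathbf E_\ell\, g_\ell .$$
By (2), both functions have norm at most $q(\mu+2\lambda\sqrt\mu)\le3q\lambda\sqrt\mu$.

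Suppose that $z+t\ell'\notin B_\ell$ and $z+t\ell\notin B_{\ell'}$ for all $t\ne0$. Then $F_\ell(z)$ and $F_{\ell'}(z)$ both equal $\sum_{t,t'\ne0}F(z+t\ell+t'\ell')$. Thus two random directions give different values at $z$ with probability at most $2g(z)$. It follows that $\Pr_{\ell'}[F_{\ell'}(z)\ne F'(z)]\le2g(z)$.

Now fix $\ell$, and consider a point $z$ with
$$g_\ell(z)+2\sum_{t}g(z+t\ell)<1 .$$
By a union bound, there is an $\ell'$ such that $F'=F_{\ell'}$ on the line $z+\mathbb F\ell$, and none of the parallel lines through $z+t'\ell'$, $t'\neq0$, is bad for $F$. On this line $F'$ is a sum of polynomials of degree at most $J$, so the line is not bad for $F'$. The left side of the last display has norm at most $9q^2\lambda\sqrt\mu$. Hence the inequality fails on at most an $81q^4\lambda^2\mu\le\mu/2$ fraction of the points. $\square$

## 3 The verifier

Let $\varphi$ be a formula with $M$ clauses of three literals each. By repeating clauses we may assume that $M$ exceeds any given constant. Choose the least $m$ with $|Y|^{(1-1/R)r}\ge3M$. Let $I\subseteq Y$ be a set such that restriction to $I$ is a bijection from $C$ to $\mathbb F^I$. By Lemma 4, $|I|^r\ge3M$.

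We first express $\varphi$ by one equation at each point of $I^\rho$.

**Lemma 8** *In polynomial time one can construct a number $\nu=O(r)$, sets $A_1,\dots,A_\nu\subseteq\{1,\dots,\rho\}$, and for each $y\in I^\rho$ a polynomial $P_y$ over $\mathbb F$ of degree at most 3 in $\nu$ variables, so that the following holds. The formula $\varphi$ is satisfiable if and only if there are functions $u_1,\dots,u_\nu:I^\rho\to\mathbb F$ such that $u_\alpha$ does not depend on the coordinates in $A_\alpha$, and $P_y(u_1(y),\dots,u_\nu(y))=0$ for all $y$.*

**Proof:** Place the $3M$ occurrences of literals at distinct points of $I^r$. Let the permutation $\pi$ cycle through the occurrences of each variable, and let $\pi'$ cycle through each clause. Both fix the unused points. Let $\mathrm{val}(y)\in\{0,1\}$ be the value that satisfies the literal at $y$, and let it be 0 at unused points. Then $\varphi$ is satisfiable if and only if there are $u,v:I^r\to\mathbb F$ with
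$$u=u\circ\pi,\qquad v=u-\mathrm{val},\qquad v\cdot(v\circ\pi')\cdot(v\circ\pi'\circ\pi')=0.$$
Indeed, the last equation gives each clause a literal whose variable has the satisfying value. Variables with values outside $\{0,1\}$ can be set arbitrarily.

Every permutation of $I^r$ is a product of $2r-1$ permutations that each change only one coordinate, and these can be found in polynomial time. This is the routing of [Ben65], which applies König's edge coloring theorem recursively. Introduce an unknown function for every intermediate step. We are left with $O(r)$ pointwise equations of degree at most 3, and $O(r)$ equations $f'=f\circ\pi''$ in which $\pi''$ changes only one coordinate $i$.

Add a coordinate $y_{r+1}$ on which the present unknowns do not depend. For each equation of the second kind, introduce an unknown $\hat f$ that does not depend on $y_i$, and replace the equation by
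$$\mathbf 1[y_{r+1}=y_i]\,(\hat f-f)=0,\qquad \mathbf 1[y_{r+1}=\pi''(y_1,\dots,y_r)_i]\,(\hat f-f')=0 .$$
The first equation says that $\hat f$ is $f$ with $y_{r+1}$ in place of $y_i$. Given this, the second says that $f'=f\circ\pi''$.

All equations are now pointwise. Add a last coordinate on which no unknown depends, and let its value select which equation is $P_y$. Set $P_y=0$ for its remaining values. $\square$

Extend each coefficient of $P_y$, as a function of $y\in I^\rho$, to an element of $C^{\otimes\rho}$. This defines $P_y$ for all $y\in Y^\rho$. Write points of $Z$ as $z=(y,y')$ with $y\in Y^\rho$ and $y'\in Y^4$, and regard $X$ as a subgroup of $Z$.

Let $\{\phi_e\}$ be a basis of the space $C^0$ of functions in $C_{4j}$ that vanish on $I$. Since $|X|\ge|Y|$, we can choose a distinct $x_e\in X$ for each $e$. For $1\le i\le\rho$ define
$$K_i(z)=\sum_e\phi_e(y_i)\,\kappa(y'+x_e).$$
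Note that $K_i(z)=0$ whenever $y_i\in I$. The functions $K_i$ and the coefficients of $P_y$ have degree at most $J$ along every direction in $D$.

We first describe a proof over a large alphabet. It is a table
$$F=(U_1,\dots,U_\nu,\ H_1,\dots,H_\rho,\ Q_0,\dots,Q_m):Z\to\mathbb F^W,\qquad W=m+O(1).$$
The $U_\alpha$ encode a solution, the $H_i$ certify that it satisfies the equations, and the $Q_a$ are shifted partial sums. The conditions on $F$ appear in Figure 1.

> **Conditions on $F$ at $z=(y,y')\in Z$, $\ell\in D$ and $v\in Y$.**
>
> (a) The line $z+\mathbb F\ell$ is not bad for $F$.
>
> (b) $Q_{a+1}(\sigma^{-1}z)=\sum_{x\in\sigma^{-a}X_a}Q_a(z+x)$ for all $0\le a<m$.
>
> (c) $Q_0(z)=\sum_iH_i(z)K_i(z)$ and $Q_m(z)=P_y(U_1(z),\dots,U_\nu(z))$.
>
> (d) For all $\alpha$ and all $i\in A_\alpha$, adding $v$ to block $i$ of $z$ does not change $U_\alpha(z)$.
>
> Figure 1: The conditions checked by the verifier

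Each group $\sigma^{-a}X_a$ is supported on position 0 of the last four blocks. So the $m$ equations in (b) together read $F$ at only $q^4+1$ points. By induction on $a$, they hold for all $z$ if and only if $Q_a(\sigma^{-a}z)=\sum_{x\in X_0+\dots+X_{a-1}}Q_0(z+x)$ for all $a$ and $z$. As $\sigma^m$ is the identity, they imply
$$Q_m(z)=\sum_{x\in X}Q_0(z+x). \tag{3}$$

**Lemma 9** *If $\varphi$ is satisfiable, then some $F$ satisfies (a)–(d) for all $z,\ell,v$.*

**Proof:** Take $u_\alpha$ from Lemma 8, and let $U_\alpha\in C^{\otimes\rho}$ be its unique extension, viewed as a function on $Z$. Since $C$ contains the constants, (d) holds.

The function $\hat P(y)=P_y(U_1(y),\dots,U_\nu(y))$ lies in $C_{4j}^{\otimes\rho}$ and vanishes on $I^\rho$. Expand it according to the decomposition $C_{4j}=C\oplus C^0$. Its component in $C^{\otimes\rho}$ vanishes on $I^\rho$, and is therefore zero. Every other component has a factor $C^0$. Hence
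$$\hat P(y)=\sum_{i,e}c_{ie}(y)\,\phi_e(y_i),$$
where $c_{ie}\in C_{4j}^{\otimes\rho}$ does not depend on $y_i$. Put
$$H_i(z)=\sum_ec_{ie}(y)\,\kappa(y'+x_e),\qquad Q_0=\sum_iH_iK_i,$$
and define $Q_1,\dots,Q_m$ by (b). By (3) and Lemma 5, $Q_m(z)=\hat P(y)$, so (c) holds.

The functions $U_\alpha$, $H_i$ and $Q_0$ lie in $C_{4j}^{\otimes R}$. Each $Q_a$ is a sum of translates of $Q_0$, composed with $\sigma^a$. Since $D$ is $\sigma$-invariant, (a) holds. $\square$

**Lemma 10** *If $\varphi$ is unsatisfiable, then every $F$ violates one of (a)–(d) with probability greater than $\zeta^2$ over random $z,\ell,v$.*

**Proof:** Suppose that some $F$ does not, and replace it by the corrected table from Lemma 7. Each equation in (b)–(d) reads at most $q^4+1$ uniformly distributed points. So it now fails with probability at most $\zeta^2+4\zeta(q^4+1)<1/4$.

Consider the difference between the two sides of an equation as a function of $z$, with $v$ fixed. It has degree at most $4J\le q/4$ along $\ell$, provided that neither $\ell$ nor $\sigma^{-1}\ell$ has bad lines. This excludes at most a $2\zeta$ fraction of $D$. By Lemma 6, the equation either holds for all $z$ or fails for at least half of them.

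Thus (b) and (c) hold everywhere. For an equation in (d), the vectors $v$ for which it holds everywhere form a subgroup with more than half of $Y$. So (d) also holds everywhere.

Let $y\in I^\rho$. By (c) and (3),
$$P_y(U_1(y,0),\dots,U_\nu(y,0))=\sum_{x\in X}\sum_iH_i(y,x)K_i(y,x)=0 .$$
The functions $u_\alpha(y)=U_\alpha(y,0)$ therefore meet the requirements of Lemma 8, a contradiction. $\square$

We now pass to bits. Let $\Omega=Z\times\mathbb F^W$. A proof is a function $\Pi:\Omega\to\{0,1\}$, and the intended proof is $\Pi(z,w)=\mathrm{Tr}\langle w,F(z)\rangle$. The random string of the verifier is $(z,\ell,v,w,w')$, with $z,\ell,v$ as above and $w,w'\in\mathbb F^W$.

To *read* a value $\langle\tilde w,F(\tilde z)\rangle$, the verifier computes $\Pi(\tilde z,w'+\omega\tilde w)+\Pi(\tilde z,w')$ for each $\omega$ in a basis of $\mathbb F$ over $\mathbb F_2$. It interprets these bits as the traces of $\omega\langle\tilde w,F(\tilde z)\rangle$, which determine the value. Its *test* accepts if all four of the following steps succeed.

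1. Verify that $\Pi(z,w)+\Pi(z,w')=\Pi(z,w+w')$ modulo 2.
2. Read $\langle w,F(z+t\ell)\rangle$ for all $t\in\mathbb F$, and verify that it has degree at most $J$ in $t$.
3. Add up the equations in (b), using the first $m$ coordinates of $w$ as coefficients. The result involves one linear form in $F$ at each of $q^4+1$ points. Read these values and verify the sum.
4. Read the constantly many values that occur in (c) and (d), and verify these conditions.

The test makes a constant number $h$ of queries. The same random string also defines a *parity check*, which is the list of the $q$ addresses $p_t=(z+t\ell,\ w'+tw)$ for $t\in\mathbb F$.

**Lemma 11** *If $r$ is large enough in terms of $\delta$, then the number $N$ of random strings is $O(M^{1+\delta})$. Moreover:*

1. *Each of the $h+q$ addresses in the test and the parity check is uniform in $\Omega$.*
2. *For $t\ne t'$ and $f:\Omega\to\mathbb R$, we have $\mathbf E[f(p_t)f(p_{t'})]\le(\mathbf Ef)^2+\lambda\mathbf Ef^2$.*
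3. *If $\varphi$ is satisfiable, then some $\Pi$ passes every test and has even sum on every parity check.*
4. *If $\varphi$ is unsatisfiable, then every $\Pi$ fails at least a $\gamma_0=\zeta^2/(2h+2)$ fraction of the tests.*

**Proof:** We have $N=|Z||D||Y|q^{2W}=O(m|Y|^{R+3})$ and $|Y|=O(M^{R/(r(R-1))})$. The exponent $R(R+3)/(r(R-1))$ tends to 1 as $r$ grows.

Part 1 is clear for step 1 and for the parity check. In every read, $\tilde z$ is uniform and $w'$ is independent of $(\tilde z,\tilde w)$, so it holds there too.

For part 2, note that $p_{t'}-p_t=(t'-t)(\ell,w)$ is independent of $p_t$. The pair $(\ell,w)$ has bias at most $\lambda$ in $\Omega$, so (2) applies.

For part 3, encode the table of Lemma 9. The map $t\mapsto\langle w'+tw,F(z+t\ell)\rangle$ has degree at most $J+1\le q-2$. By (1) its values sum to zero, and hence so do their traces.

For part 4, let $\Pi$ fail with probability $\mu$. A Boolean function is no farther from a linear function than its probability of failing the linearity test [BLR93, BCH+96]. Applying this to each $\Pi(z,\cdot)$ gives a table $F$ whose encoding differs from $\Pi$ on at most a $\mu$ fraction of $\Omega$. So all queries agree with this encoding, except with probability $h\mu$. If $F$ violates one of (a)–(d) at $(z,\ell,v)$, then the test rejects its encoding with probability at least $1/2$ over $w$. By Lemma 10, $\mu\ge\zeta^2/2-h\mu$. $\square$

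## 4 The graph

We first build a multigraph $\Gamma$. It has two *anchors* $v_0,v_1$, two *literals* $(p,0),(p,1)$ for each $p\in\Omega$, and some *private* vertices. We consider cuts that separate the anchors, and say that a vertex is *in* if it is on the side of $v_1$.

**Lemma 12** *Let $\psi$ be a concave integer valued function on $\{0,\dots,d\}$. There is a multigraph on $d$ terminals, the anchors and some private vertices with the following property. If exactly $i$ terminals are in, then the least cost over all placements of the private vertices is $2\psi(i)$ plus a constant.*

**Proof:** For $1\le a<d$, join a private vertex once to each terminal, $d$ times to $v_1$, and $2a$ times to $v_0$. Its better placement costs
$$\min\{i+d,\ d-i+2a\}=2\min\{i,a\}-i+d .$$
Joining all terminals to $v_0$ costs $i$, and joining them to $v_1$ costs $d-i$. Now $\psi$ is a nonnegative integer combination of the functions $\min\{i,a\}$, plus an affine function with integer coefficients. So a union of these gadgets realizes $2\psi$, up to an additive constant. $\square$

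Put $\Lambda=2^{h+1}h$. For each random string we add the following gadgets to $\Gamma$, each with its own private vertices.

- For each $\tau\in\{0,1\}^{\mathbb F}$, we add a gadget on the $q$ literals $(p_t,\tau_t)$ of the parity check. It realizes the function $\Lambda\psi_\tau$, where
$$\psi_\tau(i)=2i(q-i)+1-(-1)^{i+\sum_t\tau_t}.$$
The second differences of $\psi_\tau$ are $0$ or $-8$, so it is concave.
- For each list of $h$ answers that the test accepts, we add a gadget on the $h$ corresponding literals. It realizes the concave function $-2^q\,\mathbf 1[i=h]$.

Let $x_{p,0},x_{p,1}\in\{0,1\}$ indicate which literals are in, and let $\mathrm{cost}(x)$ be the least cost over all placements of the private vertices. Define
$$f(p)=x_{p,0}+x_{p,1}-1,\qquad g(p)=x_{p,0}-x_{p,1}.$$
Call $p$ *split* if exactly one of its literals is in, that is, if $f(p)=0$. The next lemma shows that a constraint on $\mathbf Ef$ alone creates a gap.

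**Lemma 13** *There are a constant $\theta_0>0$ and an efficiently computable integer $\beta_0=O(N)$ with the following properties. If $\varphi$ is satisfiable, then some $x$ splits every address and has $\mathrm{cost}(x)=\beta_0$. If $\varphi$ is unsatisfiable, then every $x$ with $|\mathbf Ef|\le\theta_0$ has $\mathrm{cost}(x)\ge\beta_0+\gamma_0N$.*

**Proof:** By Lemma 12,
$$\mathrm{cost}(x)=c_0+2^{q+1}N(\Lambda\Phi-\Psi),$$
where $c_0=O(N)$ does not depend on $x$. Here $\Phi$ is the average value of $\psi_\tau$, over random strings and over $\tau$. The term $\Psi$ is the average number of accepted lists whose literals are all in. Set $\beta_0=c_0+2^{q+1}N(\Lambda\binom q2-1)$.

Fix a parity check and put $\chi_t=2x_{p_t,\tau_t}-1$. Since $q$ is even, the value of $\psi_\tau$ is
$$\sum_{\{t,t'\}}(1-\chi_t\chi_{t'})+1-\prod_t(-1)^{\tau_t}\chi_t ,$$
where the sum is over unordered pairs of distinct field elements. The bits $\tau_t$ are independent, with $\mathbf E_{\tau_t}\chi_t=f(p_t)$ and $\mathbf E_{\tau_t}(-1)^{\tau_t}\chi_t=g(p_t)$. Therefore
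$$\Phi=\binom q2-\sum_{\{t,t'\}}\mathbf E[f(p_t)f(p_{t'})]+\mathbf E\Big[1-\prod_tg(p_t)\Big].$$

Suppose that $\varphi$ is satisfiable. Take $\Pi$ from part 3 of Lemma 11, and put in exactly the literals $(p,\Pi(p))$. Then $f=0$ and $g=(-1)^\Pi$. So $\Phi=\binom q2$ and $\Psi=1$, and the cost is $\beta_0$.

Suppose that $\varphi$ is unsatisfiable. Let $\mu=\mathbf Ef^2$ be the fraction of addresses that are not split. The function $g$ vanishes at these addresses, so the last term of $\Phi$ is at least $\mu$. By part 2 of Lemma 11 and the choice of $\lambda$,
$$\Phi\ge\binom q2+\frac\mu2-q^2(\mathbf Ef)^2 .$$

The split addresses define a proof, which we complete arbitrarily. A test meets an address that is not split with probability at most $h\mu$, and it then contributes at most $2^h$ to $\Psi$. Any other test contributes 1 if it accepts this proof, and 0 if not. So $\Psi\le1-\gamma_0+2^hh\mu$ by part 4 of Lemma 11.

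The terms in $\mu$ cancel by the choice of $\Lambda$, and we get
$$\mathrm{cost}(x)\ge\beta_0+2^{q+1}N\big(\gamma_0-\Lambda q^2(\mathbf Ef)^2\big).$$
It suffices to take $\theta_0^2=\gamma_0/(2\Lambda q^2)$. $\square$

It remains to enforce the bound on $\mathbf Ef$ by the size of the cut. We use expanders from [Alo21, Theorem 1.3]. For fixed $d$ and all sufficiently large even $L$, one can construct in polynomial time a $d$-regular graph on $L$ vertices whose second eigenvalue is at most $2\sqrt{d-1}+1/2$. Every set $S$ of at most $L/2$ vertices then has at least $|S|$ outgoing edges if $d=8$, and at least $9|S|$ if $d=30$.

**Proof of Theorem 1:** Double every edge of $\Gamma$, so that all degrees are even, and put $\beta=2\beta_0$. Choose a constant $c_1$ such that $|\beta|$, the number of edges and the number of private vertices are at most $c_1N$. We also require that private vertices have degree at most $c_1$, and that literals have degree at most $c_1N/|\Omega|$. The last requirement can be met by part 1 of Lemma 11. Note that $N/|\Omega|$ is an integer.

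Replace each vertex of $\Gamma$ by a *cluster*, which is an 8-regular expander of the following size:

- $L_0$ for a private vertex, where $L_0\ge c_1+18$ is a large constant divisible by 10;
- $c_2N/|\Omega|$ for a literal;
- $4c_2N$ for an anchor.

Here $c_2$ is a large even constant, chosen last. Realize the edges of $\Gamma$ by edges between the clusters, with pairwise distinct endpoints.

Each cluster now has an even number, at least 18, of vertices of degree 8. By Dirac's theorem, the complement of the graph that they induce has a perfect matching, which we add. Let $n_0\le c_1L_0N$ be the total size of the private clusters, and add $n_0/10$ disjoint copies of $K_{10}$. The resulting graph is simple and 9-regular, and has $n=10c_2N+2n_0=O(N)$ vertices.

Suppose that $\varphi$ is satisfiable. Take the clusters of the vertices that are in, for the cut given by Lemma 13. The anchor and the literals contribute $5c_2N$ vertices. Add copies of $K_{10}$ until the total is $5c_2N+n_0=n/2$. This bisection has cost $\beta$.

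Suppose that $\varphi$ is unsatisfiable, and that some bisection has cost at most $\beta+\gamma_0N\le(c_1+1)N$. In every cluster, move the minority to the side of the majority. A minority of size $i$ has at least $i$ cut edges inside its cluster, and at most $i$ edges that leave the cluster. Hence the cost does not increase, and at most $(c_1+1)N$ vertices move.

On each side, the anchor and literal clusters now have total size within $c_3N$ of $5c_2N$, where $c_3=c_1+1+c_1L_0$. A side with both anchors would have at least $8c_2N$ such vertices. So if $c_2>c_3$, the anchors are separated. The literal clusters on the side of $v_1$ have total size $c_2N(1+\mathbf Ef)$, and thus $|\mathbf Ef|\le c_3/c_2$.

Choose $c_2$ so that $c_3/c_2\le\theta_0$. By Lemma 13 the cost is then at least $\beta+2\gamma_0N$, a contradiction. Since $n=O(N)$, the theorem follows. $\square$

**Proof of Corollary 2:** Let $\epsilon=\gamma/5$. Since $b_{n/2}\le9n/2$, an approximation within ratio $1+\epsilon$ has additive error less than $\gamma n$, and so it decides the formula. Its running time would be $2^{O(n^{1-\delta})}=2^{O(M^{1-\delta^2})}$, contrary to the Hypothesis. The last sentence of the corollary follows because $k$ and $b_k$ are $O(n)$ in these instances. $\square$

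**Proof of Corollary 1:** Apply Theorem 1 with $\delta/2$, and let $2k$ be the number of vertices of the resulting graph $G$. Put $n=2^{\lceil k^{1/(1+\delta)}\rceil}$. Then $k\le(\log_2n)^{1+\delta}$, and $n\ge4k$ for large $M$. Add to $G$ a disjoint 30-regular expander on $n-2k$ vertices.

A set of size $k$ with $i$ vertices in the expander pays at least $9i$ there. Exchanging these for any $i$ further vertices of $G$ adds at most $9i$ to the cost inside $G$. So $b_k$ equals the cost of a minimum bisection of $G$.

A polynomial time approximation within ratio $1+\gamma/5$ would therefore decide the formula in time
$$n^{O(1)}=2^{O(M^{(1+\delta/2)/(1+\delta)})},$$
contrary to the Hypothesis. The PTAS for $a\le1$ is Corollary 1 of [FKN03]. $\square$

## 5 Extensions

**$s$–$t$ cuts and vertex weights.** The algorithm of [FKN03] also handles cuts that must separate two given vertices, and polynomially bounded vertex weights. Corollary 1 applies to both variants. In the first we try all pairs $s,t$, and in the second we give every vertex weight 1.

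**Approximate balance.** Moving one vertex changes a cut in our graph by at most 9. So if the formula is unsatisfiable, every set whose size is within $\gamma n/18$ of $n/2$ has cost greater than $\beta+\gamma n/2$. With a smaller $\epsilon$, Corollary 2 thus holds also for algorithms that may miss the balance by this amount.

**Densest subgraph and partial vertex cover.** In a 9-regular graph, a set of $k$ vertices whose cut has cost $b$ spans $(9k-b)/2$ edges and touches $(9k+b)/2$ edges. So Theorem 1 gives an additive gap of $\gamma n/2$ for maximizing the first quantity and for minimizing the second, with $k=n/2$. Under the Hypothesis, neither problem has an approximation scheme that runs in time $2^{O(n^{1-\delta})}$, for any fixed $\delta>0$.

**What remains open.** Our results do not cover values of $k$ that are $\omega(\log n)$ but only $(\log n)^{1+o(1)}$. We also do not know whether the constant $\epsilon$ in Corollary 1 can be made independent of $\delta$.
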